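# Near-Optimal Risk-Aware Control of Quasi-Cone-Bounded Systems in Polynomial Time at a Fixed Nonlinearity-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-aware control of systems with quasi-cone-bounded nonlinearities is a nonconvex problem, and the available scalable controllers are suboptimal. We show that Gaussian actuator noise can make its global optimum approximable. Suppose that a dissipation inequality bounds the total effect of the nonlinearity on the cost by $\kappa$ times the price of shifting the input by one standard deviation of its noise. For fixed $\kappa$, dissipation margin, and additive accuracy, we construct a controller that is near-optimal among all causal controllers and runs in time polynomial in the state dimension, input dimension, and horizon. The nonlinearity may be discontinuous. For uniformly stable nominal loops with bounded data, nondegenerate additive Gaussian noise, and a fixed number of bounded nonlinear channels, we obtain near-optimal average cost in time linear in the horizon. Conversely, with at least $\kappa$ inputs, the number of evaluations of the nonlinearity must be exponential in $\kappa$ in the worst case.

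## 1. Introduction

A controller for an uncertain system must weigh typical performance against unfavorable outcomes. For linear systems, several ways of doing so lead to Riccati recursions, including penalties on predictive covariance [1] and upper bounds on conditional value-at-risk (CVaR) [2]. For nonlinear systems, exact methods use dynamic programming, often on an augmented state space [3]. In general, their complexity is exponential in the numbers of states and inputs [4].

One response is to retain only a bound on the nonlinearity. Scherzinger and Kwong [5] did so for cone-bounded systems. Patel and Chapman [6] treated the larger quasi-cone-bounded class with a risk-aware criterion, and obtained a Riccati-like controller that can be computed for a thousand states and a hundred inputs. They cite nonconvexity and the curse of dimensionality as the reasons for accepting a suboptimal solution.

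Another response is simulation. Random grids [7], sparse sampling [8], and multilevel fixed-point iterations [9] avoid exponential dependence on the state dimension, but assume finitely many actions. Recent methods evaluate gradient descent in policy space on demand [10, 11]. They scale well with the horizon, but solve convex problems. Path-integral methods allow nonconvexity, but require either a continuous-time model whose control weight matches the noise covariance [12], or the freedom to reshape the whole transition law [13].

We know of no earlier global guarantee for general nonconvex discrete-time dynamics with running time polynomial in the state dimension, the dimension of a continuous input, and the horizon together.

**Contribution.** We add Gaussian actuator noise to the model of [6], and measure the nonlinearity against this noise by a ratio $\kappa$ (Assumption 4). The linear part of the system is handled exactly. We obtain a controller with the following features:

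(a) *Global near-optimality:* its cost is within a prescribed additive error of the infimum over all causal controllers that know the nonlinearity (Theorem 10).

(b) *Polynomial running time:* for fixed $\kappa$, dissipation margin, and accuracy, the time is polynomial in both dimensions and the horizon.

(c) *Risk-awareness:* the objective may include the variability penalty of [1, 6], and the expectation or CVaR of a bounded function of the trajectory, whose size counts toward $\kappa$ (Corollary 11).

Two facts drive the result. First, noise confines the nonconvexity of each Bellman minimization to a subspace whose dimension does not depend on the number of inputs (Lemma 6). Second, for bounded trajectory costs, noise makes policy iteration converge at a geometric rate that does not depend on the horizon (Theorem 8). Theorem 14 treats a class in which $\kappa$ grows with the horizon. Proposition 15 shows that some restriction on $\kappa$ is needed.

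The subspace in Lemma 6 is an active subspace [14]; smoothed gradients were used for dimension reduction in property testing in [15]. Section 5 uses the performance-difference identity [16], nested rollouts [17], and a change-of-measure argument modeled on martingales of bounded mean oscillation [18]. Our polynomials have very large degrees, so the results concern complexity and do not provide a practical algorithm.

**Organization.** Section 2 states the problem, and Section 3 reformulates it. Sections 4 and 5 prove the two facts above. Section 6 presents the controller. Sections 7 and 8 concern long horizons and the lower bound, and Section 9 concludes. The Appendix collects standard facts.

**Notation.** Let $\mathbb T\triangleq\{0,\dots,T-1\}$. We write $\|\cdot\|$ for the Euclidean or induced norm, and $\|X\|_{L^2}\triangleq(\mathbb E\|X\|^2)^{1/2}$. The semidefinite order is $\succeq$, and $\mathrm{KL}$ is relative entropy. The symbol poly denotes a polynomial of absolute degree.

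## 2. Preliminary Model and Problem

Consider a system with state $x_t\in\mathbb R^n$, commanded input $u_t\in\mathbb R^m$, and applied input $a_t$:

$$
x_{t+1}=f_t(\xi_t)+\tilde M_t\xi_t+v_t,\qquad \xi_t\triangleq(x_t,a_t),\qquad a_t=u_t+N_tg_t. \tag{1}
$$

**Assumption 1 (Disturbances).** The initial state $x_0$ and all $\tilde M_t,v_t,g_t$ are independent and square-integrable. The disturbances $\tilde M_t$ and $v_t$ have zero mean and known second moments, with $\Sigma_t\triangleq\mathbb E(v_tv_t^\top)$. Each $g_t$ is standard Gaussian, and each $N_t$ is invertible.

**Assumption 2 (Nonlinearities).** We have $f_t(\xi)=M_t\xi+F_t\psi_t(\xi)$, where $M_t=[A_t\ B_t]$, $F_t\in\mathbb R^{n\times r}$ with $r\le n$, and $\psi_t$ is Borel measurable. For some $\Delta_t\succeq0$ and $\delta_t\ge0$,

$$
\|\psi_t(\xi)\|^2\le\xi^\top\Delta_t\xi+\delta_t\quad\text{for every }\xi .
$$

The choice $F_t=I$ gives the quasi-cone bound of [6]. The offset allowed there can be absorbed by adding a constant state.

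The history is $h_t\triangleq(x_0,a_0,\dots,a_{t-1},x_t)$, so past applied inputs are measured. Let $\mathcal F_t$ be generated by $h_t$ and an independent random seed. A *controller* $\mathbf u$ is a sequence of square-integrable, $\mathcal F_t$-measurable inputs $u_t$. Its objective is

$$
\mathcal J_{\mathbf u}\triangleq\mathbb E\Big(x_T^\top Q_Tx_T+\sum_{t\in\mathbb T}\big(c_t(\xi_t)+\varrho_t\big)+D(h_T)\Big),\qquad \varrho_t\triangleq\operatorname{tr}\big(Z_t\operatorname{cov}(x_{t+1}\mid\mathcal F_t,a_t)\big). \tag{2}
$$

Here $Q_T,Z_t\succeq0$, and $c_t$ is a positive semidefinite quadratic form with a positive definite input block. The function $D$ is bounded and Borel measurable. For example, it may penalize entering an unsafe set. With $D=0$, (2) is the criterion of [6] for the applied inputs. Let $\mathcal J^*\triangleq\inf_{\mathbf u}\mathcal J_{\mathbf u}$.

We count operations on real numbers and charge cubic cost for a symmetric eigendecomposition. Drawing a random sample, or evaluating $\psi_t$ or $D$, counts as one operation.

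## 3. Reformulation of the Risk-Aware Objective

As in [6, Section 5], $c_t(\xi_t)+\varrho_t=\xi_t^\top G_t\xi_t+\operatorname{tr}(Z_t\Sigma_t)$, where $G_t$ is the matrix of $c_t$ plus $\mathbb E(\tilde M_t^\top Z_t\tilde M_t)$. Starting from $P_T\triangleq Q_T$, define the Riccati recursion of the linear part:

$$
\begin{aligned}
L_t&\triangleq G_t+M_t^\top P_{t+1}M_t+\mathbb E(\tilde M_t^\top P_{t+1}\tilde M_t),\\
K_t&\triangleq-(L_t^{uu})^{-1}L_t^{ux},\qquad P_t\triangleq L_t^{xx}-K_t^\top L_t^{uu}K_t .
\end{aligned}
$$

Superscripts denote state and input blocks. Write any controller as $u_t=K_tx_t+N_t\nu_t$, and define

$$
H_t\triangleq N_t^\top L_t^{uu}N_t,\qquad e_t\triangleq\nu_t^\top H_t\nu_t,\qquad \gamma_t\triangleq f_t(\xi_t)^\top P_{t+1}f_t(\xi_t)-\xi_t^\top M_t^\top P_{t+1}M_t\xi_t .
$$

We call $\mathcal E\triangleq\sum_te_t$ the *energy* of the controller, and put $\Phi\triangleq\sum_t\gamma_t$. Note that $\Phi$ is a function of $h_T$.

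**Proposition 3.** *Under Assumptions 1 and 2, $\mathcal J_{\mathbf u}-\mathbb E(\mathcal E+\Phi+D)$ does not depend on $\mathbf u$.*

*Proof.* Independence and completion of the square give

$$
\begin{aligned}
&\xi_t^\top G_t\xi_t+\mathbb E(x_{t+1}^\top P_{t+1}x_{t+1}\mid\mathcal F_t,a_t)\\
&\qquad=x_t^\top P_tx_t+(\nu_t+g_t)^\top H_t(\nu_t+g_t)+\gamma_t+\operatorname{tr}(P_{t+1}\Sigma_t).
\end{aligned}
$$

The second term on the right has expectation $\mathbb E e_t+\operatorname{tr}H_t$. All terms are integrable by Assumption 2. Take expectations and sum over $t$. ∎

Fix $\lambda>0$ with $H_t\succeq\lambda I$ for every $t$. Thus, shifting the input by one standard deviation of its noise costs at least $\lambda$. We measure the nonlinearity in this unit.

**Assumption 4 (Nonlinearity-to-noise ratio).** There are $\theta\in(0,1)$, $\kappa\ge1$, and Borel functions $W_t\ge0$ with $W_T=0$ such that, for every $t$ and all deterministic values $x_t=x$ and $\nu_t=\nu$,

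$$
\big\|\,|\gamma_t|+W_{t+1}(x_{t+1})\big\|_{L^2}\le W_t(x)+\theta\,\nu^\top H_t\nu . \tag{3}
$$

Moreover, $\|W_0(x_0)\|_{L^2}+\sup|D|\le\kappa\lambda$.

Iterating (3) in expectation yields, for every controller,

$$
\mathbb E\Big(\sum_{j\ge t}|\gamma_j|\Bigm|\mathcal F_t\Big)\le W_t(x_t)+\theta\,\mathbb E\Big(\sum_{j\ge t}e_j\Bigm|\mathcal F_t\Big). \tag{4}
$$

Consequently,

$$
(1-\theta)\mathbb E\mathcal E-\kappa\lambda\le\mathbb E(\mathcal E+\Phi+D)\le(1+\theta)\mathbb E\mathcal E+\kappa\lambda. \tag{5}
$$

The linear feedback $\nu=0$ is therefore within $2\kappa\lambda$ of optimal. Our goal is to reduce this error to $\varepsilon\lambda$ for any $\varepsilon>0$.

For Gaussian disturbances, a second Riccati-like recursion can verify (3) from the quasi-cone parameters. Let $C_t\triangleq[I\ K_t^\top]^\top$ and $J\triangleq[0\ I]^\top$, so that $\xi_t=C_tx_t+JN_t(\nu_t+g_t)$.

**Proposition 5.** *Let Assumptions 1 and 2 hold with Gaussian $\tilde M_t$ and $v_t$. Given $\alpha_t,\beta_t>0$, set $\Gamma_T\triangleq0$, $\omega_T\triangleq0$, and*

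$$
\begin{aligned}
\mu_t&\triangleq\beta_t^{-1}+\|F_t^\top P_{t+1}F_t\|+(1+\alpha_t^{-1})\|F_t^\top\Gamma_{t+1}F_t\|,\\
S_t&\triangleq M_t^\top\big(\beta_tP_{t+1}F_tF_t^\top P_{t+1}+(1+\alpha_t)\Gamma_{t+1}\big)M_t+3\mathbb E(\tilde M_t^\top\Gamma_{t+1}\tilde M_t)+\mu_t\Delta_t,\\
\Gamma_t&\triangleq C_t^\top\big(S_t+S_tJ(\theta L_t^{uu}-S_t^{uu})^{-1}J^\top S_t\big)C_t,\\
\omega_t&\triangleq\omega_{t+1}+\mu_t\delta_t+3\operatorname{tr}(\Gamma_{t+1}\Sigma_t)+3\operatorname{tr}(N_t^\top S_t^{uu}N_t).
\end{aligned}
$$

*If $\theta L_t^{uu}\succ S_t^{uu}$ for every $t$, then $W_t(x)=x^\top\Gamma_tx+\omega_t$ satisfies (3).*

*Proof.* Fix $\xi_t=\xi$. Young's inequality gives

$$
|\gamma_t|+f_t(\xi)^\top\Gamma_{t+1}f_t(\xi)\le\beta_t\|F_t^\top P_{t+1}M_t\xi\|^2+(1+\alpha_t)\xi^\top M_t^\top\Gamma_{t+1}M_t\xi+\mu_t\|\psi_t(\xi)\|^2 .
$$

By Assumption 2 and Lemma 16(a), the $L^2$ norm of $|\gamma_t|+W_{t+1}(x_{t+1})$ over $(\tilde M_t,v_t)$ is at most

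$$
\xi^\top S_t\xi+\mu_t\delta_t+3\operatorname{tr}(\Gamma_{t+1}\Sigma_t)+\omega_{t+1}.
$$

Applying Lemma 16(a) to $g_t$ bounds the left side of (3) by $(C_tx+JN_t\nu)^\top S_t(C_tx+JN_t\nu)+\omega_t$. Subtracting $\theta\nu^\top H_t\nu$ and maximizing over $\nu$ gives $W_t(x)$. ∎

If every $\Delta_t$ is zero, the positivity condition holds for small enough $\beta_t$, however large the $\delta_t$ are.

The ratio $\kappa$ need not grow with the dimensions. Fix $T,r,\alpha_t,\beta_t$, and let $x_0$ be Gaussian. Suppose that $\delta_t$, $\operatorname{tr}\Delta_t$, $1/\lambda$, and $\sup|D|$ are bounded. Suppose also that the induced norms of the matrices in the recursion, including the inverses, $\mathbb E(\tilde M_t\tilde M_t^\top)$, and $\mathbb E(x_0x_0^\top)$, are bounded. Backward induction then bounds $\operatorname{tr}S_t$, $\operatorname{tr}\Gamma_t$, and $\omega_t$, and hence $\kappa$, independently of $n$ and $m$. Each nonlinear channel may still depend on every state and input.

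## 4. Global Minimization over One Input

Each Bellman minimization involves a quadratic function plus a Gaussian average. We first solve such problems globally.

**Lemma 6.** *Let $H\succeq I$, $1\le\Lambda\le\Lambda'$, and $\eta\in(0,1]$. Let $V:\mathbb R^m\to[-\Lambda,\Lambda]$ be Borel measurable. Suppose that an oracle, given $y$, returns a fresh random variable with mean $V(y)$ and magnitude at most $\Lambda'$. For standard Gaussian $g$, put*

$$
q(\nu)\triangleq\nu^\top H\nu+\mathbb EV(\nu+g).
$$

*Then one can compute a random $\hat\nu$ with $\hat\nu^\top H\hat\nu\le2\Lambda$ and $\mathbb Eq(\hat\nu)\le\min q+\eta$, using at most $(2\Lambda'/\eta)^Cm^4$ oracle calls and operations. The constant $C$ depends only on $\Lambda$.*

*Proof.* The function $q$ is smooth. Since $q(0)\le\Lambda$, it has a minimizer $\nu^*$ in $\mathcal K\triangleq\{\nu:\nu^\top H\nu\le2\Lambda\}$.

*Part 1 (Curvature).* Define $U(y)\triangleq\mathbb EV(y+g/\sqrt2)$. Then $\nabla U(y)=\sqrt2\,\mathbb E(V(y+g/\sqrt2)g)$, so $\|\nabla U\|^2\le2\Lambda^2$. Let $\mathbb E_\nu$ denote expectation over $Y\sim\mathcal N(\nu,I/2)$, and set

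$$
\Xi\triangleq\mathbb E_0\big(\nabla U(Y)\nabla U(Y)^\top\big),\qquad\text{so that }\operatorname{tr}\Xi\le2\Lambda^2 .
$$

Write $\bar V(\nu)\triangleq\mathbb EV(\nu+g)=\mathbb E_\nu U(Y)$. For a unit vector $z$,

$$
z^\top\nabla^2\bar V(\nu)z=\mathbb E_0\Big(\exp(2\nu^\top Y-\|\nu\|^2)\;2z^\top(Y-\nu)\;z^\top\nabla U(Y)\Big).
$$

By the Cauchy–Schwarz inequality, the square of this expression is at most

$$
\exp(2\|\nu\|^2)\;\mathbb E_{2\nu}\big(4(z^\top(Y-\nu))^2\big)\;z^\top\Xi z=\exp(2\|\nu\|^2)\big(2+4(z^\top\nu)^2\big)z^\top\Xi z .
$$

On $\mathcal K$, this is at most $4R\,z^\top\Xi z$, where $R\triangleq3\Lambda\exp(4\Lambda)$. Using $2\sqrt s\le1+s$ and $H\succeq I$, we obtain

$$
\nabla^2q\succeq I-R\,\Xi\quad\text{on }\mathcal K. \tag{6}
$$

*Part 2 (Subspace).* Draw $Y\sim\mathcal N(0,I/2)$ and independent standard Gaussian vectors $g,g'$. Let $V_1,V_2$ be the oracle outputs at $Y+g/\sqrt2$ and $Y+g'/\sqrt2$. The matrix $2V_1V_2\,g(g')^\top$ has mean $\Xi$ and expected squared Frobenius norm at most $4(\Lambda')^4m^2$. By Chebyshev's inequality, the symmetrized average $\hat\Xi$ of $O(R^2\Lambda(\Lambda')^4m^2/\eta)$ copies satisfies

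$$
\|\hat\Xi-\Xi\|\le1/(4R) \tag{7}
$$

with probability at least $1-\eta/(16\Lambda)$.

Let $\Pi$ project onto the leading $d\triangleq\min\{m,\lceil4R\Lambda^2\rceil\}$ eigenvectors of $\hat\Xi$. By the trace bound, every eigenvalue of $\Xi$ after the first $d$ is at most $1/(2R)$. Under (7), it follows that $\hat\Xi\preceq\frac3{4R}I+2\Lambda^2\Pi$, and hence $R\,\Xi\preceq I+2R\Lambda^2\Pi$. By (6), the function

$$
q_y(\nu)\triangleq q(\nu)+R\Lambda^2\|\Pi\nu-y\|^2
$$

is then convex on $\mathcal K$ for every $y$ in the range of $\Pi$.

*Part 3 (Search).* Choose a grid in the range of $\Pi$ that approximates every point of that range with norm at most $\sqrt{2\Lambda}$ to within $(\eta/(4R\Lambda^2))^{1/2}$. Its size is at most $(2/\eta)^{C'}$, where $C'$ depends only on $\Lambda$.

For each grid point $y$, apply Lemma 16(b) to $q_y$ with accuracy $\eta/4$, in the variable $H^{1/2}\nu$. In this variable, $\mathcal K$ is a ball. An unbiased estimate of $\nabla\bar V(\nu)$ is $g$ times the oracle output at $\nu+g$. Since $\|H^{-1/2}\|\le1$, the stochastic gradients have second moment at most $m(\Lambda')^2$ times a constant depending on $\Lambda$.

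Let $\hat\nu_y\in\mathcal K$ be the result. If (7) holds and $y$ is the grid point nearest to $\Pi\nu^*$, then, conditionally on $\hat\Xi$,

$$
\mathbb Eq(\hat\nu_y)\le\mathbb Eq_y(\hat\nu_y)\le q_y(\nu^*)+\eta/4\le q(\nu^*)+\eta/2 .
$$

Estimate every $q(\hat\nu_y)$ by a sample average, with expected maximum error at most $\eta/8$, and return the candidate with the smallest estimate. This selection loses at most $\eta/4$ in expectation. Failure of (7) loses at most $\eta/4$, since $q$ varies by at most $4\Lambda$ on $\mathcal K$. Adding the sample sizes and the costs of the matrix operations gives the stated count. ∎

## 5. Policy Iteration for Bounded Trajectory Costs

Nesting Lemma 6 once per time step would take time exponential in $T$. We instead nest it once per policy improvement.

In this section, $H_t\succeq I$ and the objective is $\mathbb E(\mathcal E+\Psi(h_T))$, where $\Psi$ is Borel measurable and $|\Psi|\le\Lambda$ for some $\Lambda\ge1$. A *policy* draws each $\nu_t$ from a Borel kernel of $h_t$, using fresh randomness. We call it *moderate* if $e_t\le4\Lambda$ always, and its expected remaining energy from every history is at most $3\Lambda$.

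**Lemma 7.** *There is $c\in(0,1)$, depending only on $\Lambda$, with the following property. Start two moderate policies $\pi,\pi'$ from the same history. If an event determined by $h_T$ has probability at least $1/4$ under $\pi$, then it has probability at least $c$ under $\pi'$.*

*Proof.* For either policy, consider a reference experiment in which $\nu_t$ is drawn from the policy but ignored, so that $a_t=K_tx_t+N_tg_t$. The law of $h_T$ in this experiment does not depend on the policy.

By the chain rule, the relative entropy between the actual and reference laws of $(h_T,\nu)$, in either order, is $\frac12\mathbb E\sum_t\|\nu_t\|^2$. The expectation is under the first of the two laws. When the actual law is first, this is at most $3\Lambda/2$. By Lemma 16(c), an event of actual probability at least $1/4$ therefore has reference probability at least

$$
p\triangleq\exp(-6\Lambda)/16 .
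$$

From any history, the remaining energy of $\pi'$ is at most $4\Lambda$ with actual probability at least $1/4$, by Markov's inequality. This event thus has reference probability at least $p$.

Divide the reference experiment for $\pi'$ into rounds, ending each round once its energy exceeds $4\Lambda$. Each round has energy at most $8\Lambda$. Given the past, it is the last round with probability at least $p$. The expected energy in the reference experiment is therefore at most $8\Lambda/p$, and the relative entropy with the reference law first is at most $4\Lambda/p$.

The event in the statement has reference probability at least $p$. A second application of Lemma 16(c) proves the claim with $c\triangleq\exp(-(4\Lambda/p+\log2)/p)$. ∎

**Theorem 8.** *Let Assumptions 1 and 2 hold, with $H_t\succeq I$ and $|\Psi|\le\Lambda$. For every $\varepsilon\in(0,1]$, one can construct a policy whose value $\mathbb E(\mathcal E+\Psi)$ is within $\varepsilon$ of the infimum over all controllers. Given the Riccati matrices, each input requires at most*

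$$
\operatorname{poly}(n,m)\,\big((2T/\varepsilon)^Cm^4\big)^{k_*},\qquad k_*\le\min\{T,\ C\log(2/\varepsilon)\}, \tag{8}
$$

*operations and evaluations of $\Psi$, where $C$ depends only on $\Lambda$.*

*Proof.* *Part 1 (Construction).* With $c$ from Lemma 7, put

$$
\ell\triangleq\lceil4/c\rceil,\qquad k_*\triangleq\min\big\{T,\ \ell\lceil\log_{4/3}(3\Lambda/\varepsilon)\rceil\big\},\qquad\eta\triangleq\frac{c\varepsilon}{8k_*T}.
$$

Let $\pi^0$ use $\nu=0$. Given $\pi^k$, let $V_t^k(h_t)$ be its expected remaining energy plus $\Psi$, and define

$$
q_t^k(h_t,\nu)\triangleq\nu^\top H_t\nu+\mathbb E\big(V_{t+1}^k(h_{t+1})\mid h_t,\nu_t=\nu\big).
$$

The next history depends on $\nu$ only through $y=\nu+g_t$, so this function has the form in Lemma 6. An oracle is obtained by applying the input $K_tx_t+N_ty$ in simulation and then simulating $\pi^k$ to time $T$. Let $\pi^{k+1}$ run the algorithm of Lemma 6 with accuracy $\eta$ and with $2\Lambda$ and $5\Lambda T$ in place of $\Lambda$ and $\Lambda'$.

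Define $s_t^k\triangleq V_t^k-\min_\nu q_t^k$. This is nonnegative because $V_t^k$ is an average of $q_t^k$. Telescoping along $\pi^{k+1}$ gives

$$
V_t^k-V_t^{k+1}\ge\mathbb E^{\pi^{k+1}}\Big(\sum_{j\ge t}s_j^k\Bigm|h_t\Big)-T\eta . \tag{9}
$$

By induction, $-\Lambda\le V_t^k\le\Lambda+kT\eta\le2\Lambda$ and $e_t\le4\Lambda$ for $k\le k_*$. This justifies the bounds supplied to Lemma 6 and shows that each $\pi^k$ is moderate.

One call to $\pi^{k+1}$ uses at most $T$ calls to $\pi^k$ per oracle call. Hence $\pi^{k_*}$ satisfies (8).

*Part 2 (Comparison with the optimum).* Let $V_t^*$ be the optimal value functions. Each Bellman objective is Borel in the history, and continuous and coercive in $\nu$. Dynamic programming [19] therefore gives a policy $\pi^*$ that is optimal from every history among all controllers. Since $|V_t^*|\le\Lambda$, this policy is moderate.

Put $d_t^k\triangleq V_t^k-V_t^*\in[0,3\Lambda]$, so that $d_T^k=0$. Evaluating $q_t^k$ at the optimal input gives

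$$
d_t^k\le s_t^k+\mathbb E^{\pi^*}(d_{t+1}^k\mid h_t). \tag{10}
$$

Together, (9) and (10) imply $\sup d_t^{k+1}\le\sup d_{t+1}^k+T\eta$. If $k_*=T$, then $d_0^{k_*}\le T^2\eta\le\varepsilon$, as required. Assume from now on that $k_*<T$.

*Part 3 (Contraction).* Suppose that $\bar d\ge\varepsilon$ bounds $d_t^k$ for all times, all histories, and all $k_0\le k\le k_*$. We claim that $3\bar d/4$ is such a bound for $k_0+\ell\le k\le k_*$.

Fix $t$ and $h_t$, and suppose that $d_t^k(h_t)>\bar d/2$ for some $k_0\le k<k_*$. Let $\tau$ be the first $j\ge t$ with $s_t^k+\dots+s_j^k>\bar d/4$, and let $\tau=T$ if there is none. Iterating (10) up to this stopping time yields

$$
\bar d/2<d_t^k(h_t)\le\bar d/4+\bar d\,\mathbb P^{\pi^*}(\tau<T\mid h_t).
$$

Thus $\{\tau<T\}$ has probability at least $1/4$ under $\pi^*$. By Lemma 7, it has probability at least $c$ under $\pi^{k+1}$. Then (9) gives

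$$
d_t^k(h_t)-d_t^{k+1}(h_t)\ge c\bar d/4-T\eta\ge c\bar d/8 .
$$

Consequently, $d_t^k(h_t)\le\bar d/2$ for some $k\in[k_0,k_0+\ell]$. By (9), all later iterations together increase it by at most $k_*T\eta\le\bar d/4$. This proves the claim. Applying the claim repeatedly from $\bar d=3\Lambda$ shows that $d_0^{k_*}\le\varepsilon$. ∎

## 6. Near-Optimal Controller

Theorem 8 does not apply directly to $\Phi$, which is unbounded and may be heavy-tailed under multiplicative noise. We limit the energy first, and then clip $\Phi$. Dividing all costs by $\lambda$, we take $\lambda=1$ in the proofs of this section.

Let $\chi$ be either the identity or the projection onto an interval $[-\Lambda_0,\Lambda_0]$, and put

$$
\mathcal R_\chi(\mathbf u)\triangleq\mathbb E(\mathcal E+\chi(\Phi)+D).
$$

The bounds (5) hold for $\mathcal R_\chi$ as well. For $b\ge0$, let $\tau_b$ be the first $t$ with $e_0+\dots+e_t>b$, and let $\tau_b=T$ if there is none. The stopped controller $\mathbf u^b$ follows $\mathbf u$ before $\tau_b$ and uses $\nu=0$ from then on. Its energy is at most $b$.

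**Lemma 9.** *Let Assumptions 1, 2, and 4 hold with $\lambda=1$, and let $\mathbf u$ have expected energy at most $\bar e$. Given $\zeta>0$, draw $\log b$ uniformly from $[0,\zeta]$, independently of everything else. The resulting randomized controller $\mathbf u^b$ satisfies $\|\Phi\|_{L^2}\le\kappa+\exp(\zeta)$ and*

$$
\mathcal R_\chi(\mathbf u^b)\le\mathcal R_\chi(\mathbf u)+4(\kappa\sqrt{\bar e}+\bar e)/\zeta .
$$

*Proof.* *Part 1 (Second moment).* First fix $b$. Under $\mathbf u$, define

$$
X_t\triangleq\sum_{j<t}|\gamma_j|+W_t(x_t),\qquad p(s)\triangleq\mathbb P(\mathcal E>s),\qquad I(b)\triangleq\int_0^b\sqrt{p(s)}\,ds .
$$

By (3) and Minkowski's inequality, $\mathbb E(X_{t+1}^2\mid\mathcal F_t)^{1/2}\le X_t+e_t$. In particular, $X_{\tau_b}$ is square-integrable.

Let $Y_t\triangleq\mathbb E(X_{\tau_b}^2\mid\mathcal F_t)^{1/2}$. Then $Y_t^2$ is a martingale and $Y_{\tau_b}=X_{\tau_b}$. On $\{t<\tau_b\}$, the conditional Cauchy–Schwarz inequality gives $\mathbb E(Y_{t+1}X_{t+1}\mid\mathcal F_t)\le Y_t(X_t+e_t)$. Summing over $t$,

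$$
\mathbb EX_{\tau_b}^2\le\mathbb E(Y_0X_0)+\mathbb E\sum_{t<\tau_b}Y_te_t\le\mathbb E(Y_0X_0)+\int_0^b\mathbb E\big(Y_{\tau_s}\mathbf 1_{\{\mathcal E>s\}}\big)\,ds .
$$

The last step uses the fact that $\{s:\tau_s=t\}$ has length $e_t$. Optional stopping gives $\|Y_{\tau_s}\|_{L^2}=\|Y_0\|_{L^2}=\|X_{\tau_b}\|_{L^2}$. Another application of the Cauchy–Schwarz inequality yields

$$
\|X_{\tau_b}\|_{L^2}\le\kappa+I(b). \tag{11}
$$

Now apply (11) to $\mathbf u^b$, for which $\tau_b=T$. This gives $\|\Phi\|_{L^2}\le\kappa+b$, proving the first assertion.

*Part 2 (Loss).* Drive $\mathbf u$ and $\mathbf u^b$ by the same noise. They differ only on $\{\mathcal E>b\}$, and only from time $\tau_b$ on. Apply (4) to both controllers at that time, and recall that $\chi$ is 1-Lipschitz. Since $\theta<1$, the energy saved by stopping offsets the energy term in (4). Therefore,

$$
\mathcal R_\chi(\mathbf u^b)-\mathcal R_\chi(\mathbf u)\le2\,\mathbb E\big((X_{\tau_b}+\kappa)\mathbf 1_{\{\mathcal E>b\}}\big)\le2\big(2\kappa+I(b)\big)\sqrt{p(b)} .
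$$

We have $\int_0^\infty p(s)\,ds\le\bar e$. The Cauchy–Schwarz inequality and Lemma 16(d) give

$$
\int_1^\infty\frac{\sqrt{p(b)}}b\,db\le\sqrt{\bar e},\qquad\int_0^\infty\frac{I(b)}b\sqrt{p(b)}\,db\le2\bar e .
$$

Averaging the loss against $db/(\zeta b)$ on $[1,\exp(\zeta)]$ completes the proof. ∎

We can now state the main result.

**Theorem 10.** *Let Assumptions 1, 2, and 4 hold, and let $\varepsilon\in(0,1]$. One can construct a controller $\hat{\mathbf u}$ with*

$$
\mathcal J_{\hat{\mathbf u}}\le\mathcal J^*+\varepsilon\lambda
$$

*whose inputs are computed in at most $\operatorname{poly}(n)(2mT)^C$ operations. The constant $C$ depends only on $\theta$, $\kappa$, and $\varepsilon$. The construction uses $\theta$ and $\kappa$, but not the functions $W_t$.*

*Proof.* Put

$$
\varepsilon'\triangleq\frac\varepsilon6,\qquad\bar e\triangleq\frac{2\kappa+1}{1-\theta},\qquad\zeta\triangleq\frac{4(\kappa\sqrt{\bar e}+\bar e)}{\varepsilon'},\qquad\Lambda_0\triangleq\frac{(\kappa+\exp(\zeta))^2}{\varepsilon'} .
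$$

Let $\chi$ project onto $[-\Lambda_0,\Lambda_0]$, and write $\mathcal R$ for the objective without clipping. Theorem 8, with $\Psi=\chi(\Phi)+D$, provides a controller $\tilde{\mathbf u}$ that is $\varepsilon'$-optimal for $\mathcal R_\chi$. Define $\hat{\mathbf u}\triangleq\tilde{\mathbf u}^b$, with $b$ drawn as in Lemma 9. The operation count follows from (8).

Let $\mathbf u$ be $\varepsilon'$-optimal for $\mathcal R$. By (5) and comparison with $\nu=0$, both $\mathbf u$ and $\tilde{\mathbf u}$ have expected energy at most $\bar e$. By Lemma 9, stopping either controller increases either objective by at most $\varepsilon'$. After stopping, the two objectives differ by at most $\mathbb E\Phi^2/\Lambda_0\le\varepsilon'$. Hence

$$
\begin{aligned}
\mathcal R(\tilde{\mathbf u}^b)&\le\mathcal R_\chi(\tilde{\mathbf u}^b)+\varepsilon'\le\mathcal R_\chi(\tilde{\mathbf u})+2\varepsilon'\le\mathcal R_\chi(\mathbf u^b)+3\varepsilon'\\
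&\le\mathcal R(\mathbf u^b)+4\varepsilon'\le\mathcal R(\mathbf u)+5\varepsilon'\le\inf\mathcal R+\varepsilon .
\end{aligned}
$$

Proposition 3 completes the proof. ∎

Because the controller works with whole histories, it also accommodates tail risk. Recall from [20] that, for $0\le D\le\bar D$ and $\alpha\in(0,1]$,

$$
\operatorname{CVaR}_\alpha(D)=\min_{s\in[0,\bar D]}\mathbb ED_s,\qquad D_s\triangleq s+\max\{D-s,0\}/\alpha .
$$

**Corollary 11.** *Let $0\le D\le\bar D$, and replace $\mathbb ED$ in (2) by $\operatorname{CVaR}_\alpha(D)$. Let the assumptions of Theorem 10 hold with $\bar D/\alpha$ in place of $\sup|D|$. Then, within an operation count of the same form, one can construct a controller that is $\varepsilon\lambda$-optimal with probability at least $0.99$.*

*Proof.* We have $0\le D_s\le\bar D/\alpha\le\kappa$, and $D_s$ is $1/\alpha$-Lipschitz in $s$. Choose a grid in $[0,\bar D]$ with spacing at most $\alpha\varepsilon/3$ and $O(\kappa/\varepsilon)$ points. For each grid point, apply Theorem 10 to $D_s$ with accuracy $\varepsilon/3$.

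Under the resulting controller, Lemma 9 bounds the second moment of $\mathcal E+\Phi+D_s$ in terms of $\theta,\kappa,\varepsilon$. A number of simulations depending only on these parameters therefore estimates all the means to within $\varepsilon/6$, with probability at least $0.99$. Select the smallest estimate. The grid, optimization, and selection errors are each at most $\varepsilon/3$. ∎

## 7. Long Horizons

Under persistent noise, $\kappa$ typically grows with $T$. We now treat a class for which a bound per time step is enough. It allows a fixed number of bounded nonlinear elements, such as friction terms or errors of uniform quantizers, and does not require them to be small.

Let $\bar A_t\triangleq A_t+B_tK_t$ and $\Theta_{j,t}\triangleq\bar A_{j-1}\cdots\bar A_t$, with $\Theta_{t,t}\triangleq I$.

**Assumption 12 (Uniform bounds).** We have $\tilde M_t=0$, $\Delta_t=0$, and $D=0$. There are $C_0\ge1$ and $\rho\in(0,1)$ such that:

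(a) $r$, $\delta_t$, and the norms of $M_t,F_t,N_t,K_t,P_t,H_t^{-1}$, and $\mathbb E(x_0x_0^\top)$ are at most $C_0$;

(b) $v_t$ is Gaussian, with $C_0^{-1}I\preceq\Sigma_t\preceq C_0I$;

(c) $\|\Theta_{j,t}\|\le C_0\rho^{j-t}$ for $j\ge t$.

In this section, we take $\lambda=1/C_0$, and constants in $O(\cdot)$ depend only on $C_0$ and $\rho$. Define the seminorm

$$
w_t(x)\triangleq2\sqrt{C_0}\sum_{j=t}^{T-1}\|F_j^\top P_{j+1}\Theta_{j+1,t}\,x\| .
$$

The matrices in this sum have $r$ rows and geometrically decaying norms. Thus $w_t(x)=O(\|x\|)$, and $\|w_t(z)\|_{L^2}=O(1)$ whenever $\|\mathbb E(zz^\top)\|=O(1)$. We also have

$$
|\gamma_t|\le2\sqrt{C_0}\|F_t^\top P_{t+1}M_t\xi_t\|+O(1),\qquad M_t\xi_t=\bar A_tx_t+B_tN_t(\nu_t+g_t).
$$

For deterministic $x_t$ and $\nu_t$, the triangle inequality therefore gives

$$
\big\|\,|\gamma_t|+w_{t+1}(x_{t+1})\big\|_{L^2}\le w_t(x_t)+O(1+\|\nu_t\|)\le w_t(x_t)+\kappa_0+e_t/2 \tag{12}
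$$

for a constant $\kappa_0\ge1$ depending only on $C_0$ and $\rho$.

Let $\mathcal V_t(x)$ be the optimal value of $\mathbb E\sum_{j\ge t}(e_j+\gamma_j)$ from $x_t=x$. By (12), it has at most linear growth in $x$. As in Theorem 8, dynamic programming provides an optimal policy.

**Lemma 13.** *Under Assumptions 1, 2, and 12,*

$$
\mathcal V_t(x')-\mathcal V_t(x)\le O\big(1+w_t(x)+\|x-x'\|\big).
$$

*Proof.* Run an optimal policy from $x$ and the policy $\nu=0$ from $x'$, with the same $g_j$. Mark the second trajectory by primes. Before the additive noise acts, the next states differ by

$$
z_j\triangleq\bar A_j(x_j-x_j')+B_jN_j\nu_j+F_j\big(\psi_j(\xi_j)-\psi_j(\xi_j')\big).
$$

Couple $\Sigma_j^{-1/2}v_j$ and $\Sigma_j^{-1/2}v_j'$ as follows. Their components orthogonal to $\Sigma_j^{-1/2}z_j$ agree. Their remaining scalar components are coupled to maximize the probability that the next states coincide. The conditional mean of $\|v_j-v_j'\|$ is then $O(1)$. If $\|z_j\|\le R$, the states meet with probability at least some $p_R>0$ depending only on $R$ and $C_0$.

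Let $\tau$ be the first meeting time, or $T$ if the states do not meet. Put $\bar\tau\triangleq\mathbb E(\tau-t)$ and $\bar e\triangleq\mathbb E\sum_{t\le j<\tau}e_j$. Assumption 12(c) and $\|\nu_j\|=O(1+e_j)$ give

$$
\mathbb E\sum_{t\le j<\tau}\|z_j\|\le C_1\big(\|x-x'\|+\bar\tau+\bar e\big),\qquad C_1=O(1).
$$

The expected number of steps before $\tau$ with $\|z_j\|\le R$ is at most $1/p_R$. Hence

$$
\bar\tau\le1/p_R+C_1(\|x-x'\|+\bar\tau+\bar e)/R .
$$

Taking $R=8\kappa_0C_1$ yields $2\kappa_0\bar\tau\le O(1)+(\|x-x'\|+\bar e)/2$.

The optimal remaining values of the two trajectories agree at $\tau$. Dynamic programming and (12) now give

$$
\mathcal V_t(x')-\mathcal V_t(x)\le\mathbb E\sum_{t\le j<\tau}(\gamma_j'-\gamma_j-e_j)\le w_t(x')+w_t(x)+2\kappa_0\bar\tau-\bar e/2 .
$$

Substitute the bound on $\bar\tau$ and use $w_t(x')\le w_t(x)+O(\|x-x'\|)$. ∎

**Theorem 14.** *Let Assumptions 1, 2, and 12 hold, and let $\varepsilon\in(0,1]$. One can construct a controller with*

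$$
\mathcal J_{\hat{\mathbf u}}\le\mathcal J^*+\varepsilon T
$$

*whose inputs are computed in at most $C\,T\operatorname{poly}(n)\,m^{O(1/\varepsilon^2)}$ operations in total. The constant $C$ depends only on $C_0$, $\rho$, and $\varepsilon$.*

*Proof.* Divide the horizon into blocks of length $\ell$, with a possibly shorter last block, where $C_0\rho^\ell\le1/2$. Call the sum of $e_t+\gamma_t$ over a block its *block cost*.

By Proposition 3, minimizing the expected block cost is an instance of (2) whose terminal weight is the Riccati matrix at the end of the block. By (12), it satisfies (3) with $\theta=1/2$, where $W_t$ equals $w_t$ plus $\kappa_0$ times the number of steps left in the block, and vanishes at its end. On each block, use Theorem 10 with error at most $\varepsilon/2$.

*Part 1 (A common ratio).* Let $\bar x_t$ be the trajectory with $\psi=0$ and $\nu=0$, driven by the same noise from time $0$. Its second-moment matrix has norm $O(1)$, so $\|w_t(\bar x_t)\|_{L^2}=O(1)$.

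At the start $s$ of a block, put $\sigma_s\triangleq\|x_s-\bar x_s\|_{L^2}$. Any controller with expected energy $\bar e$ on a full block ends in a state $X$ with

$$
\|X-\bar x_{s+\ell}\|_{L^2}\le\sigma_s/2+O(1+\sqrt{\bar e}). \tag{13}
$$

The block problem has ratio $O(\ell+\sigma_s)$. By (5), our controller has expected energy $O(\ell+\sigma_s)$ on the block. Since $\sigma_0=0$, induction with (13) gives $\sigma_s=O(\sqrt\ell)$. A single value $\kappa=O(\ell)$ can therefore be fixed in advance for all blocks.

*Part 2 (Loss per block).* Consider a block other than the last. Starting from $x_s$, let $\hat X$, $X^*$, and $X^0$ be its final states under our controller, a policy optimal for the whole remaining horizon, and $\nu=0$, respectively. Let $\bar e^*$ be the expected energy of the optimal policy on the block.

Compare that policy with one that uses $\nu=0$ on the block and acts optimally afterward. By (12), Lemma 13, and (13),

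$$
\bar e^*/2\le O(\ell)+\mathbb E\big(\mathcal V_{s+\ell}(X^0)-\mathcal V_{s+\ell}(X^*)\big)\le O(\ell+\sqrt{\bar e^*}).
$$

Thus $\bar e^*=O(\ell)$. Lemma 13 and (13) then give $\mathbb E(\mathcal V_{s+\ell}(\hat X)-\mathcal V_{s+\ell}(X^*))\le O(\sqrt\ell)$. Our expected block cost exceeds that of the optimal policy by at most $\varepsilon/2$, so

$$
\mathbb E\big(\text{our block cost}+\mathcal V_{s+\ell}(\hat X)\big)\le\mathbb E\mathcal V_s(x_s)+\varepsilon/2+O(\sqrt\ell).
$$

For the last block, the same inequality holds without the final term, because $\mathcal V_T=0$. Summing over blocks bounds the total loss by $\varepsilon T/2+O(T/\sqrt\ell)$. Choose $\ell=O(1/\varepsilon^2)$ large enough. The operation count follows from (8), with horizon at most $\ell$ and $k_*\le\ell$. ∎

## 8. An Example with a Large Ratio

The following example shows that the dependence on $\kappa$ cannot be polynomial, even for one state and one time step.

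**Proposition 15.** *Let $m\ge\kappa\ge200$. There is a family of systems satisfying Assumptions 1, 2, and 4, with $n=T=\lambda=1$ and differing only in $\psi_0$, for which the following holds. Any randomized algorithm that accesses $\psi_0$ only through at most $\exp(\kappa/128)/4-1$ evaluations incurs $\mathcal J_{\mathbf u}\ge\mathcal J^*+\kappa/4$ on some member of the family.*

*Proof.* For $z\in\{\pm m^{-1/2}\}^m$, let

$$
\mathcal S_z\triangleq\{a:\ z^\top a\ge\sqrt\kappa/4,\ \|a\|\le2\sqrt m\},\qquad x_1=\sqrt\kappa\,\big(x_0-\mathbf 1_{\mathcal S_z}(a_0)\big).
$$

Take $x_0=1$, $N_0=I$, $c_0(x,a)=\|a\|^2$, $Q_1=1$, and $D=0$. Assumption 2 holds with $F_0=1$, $\Delta_0=0$, and $\delta_0=\kappa$. Assumption 4 holds with $W_0(x)=\kappa|1-2x|$ and any $\theta$. Moreover,

$$
\mathcal J_{\mathbf u}=m+\mathbb E\|u_0\|^2+\kappa\,\mathbb P(a_0\notin\mathcal S_z).
$$

For $u_0=\sqrt\kappa z/2$, Gaussian tail bounds give

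$$
\mathbb P(a_0\notin\mathcal S_z)\le\exp(-\kappa/32)+\exp(-m/8)\le1/4 .
$$

Hence $\mathcal J^*\le m+\kappa/2$.

Now draw $z$ uniformly. By Hoeffding's inequality, any fixed $a$ belongs to $\mathcal S_z$ with probability at most $\exp(-\kappa/128)$. Consider the run of the algorithm in which every evaluation returns zero. Its evaluation points and its applied input are independent of $z$. With probability at least $3/4$, none of them lies in $\mathcal S_z$, and this run then coincides with the actual one. The average of $\mathcal J_{\mathbf u}$ over $z$ is therefore at least $m+3\kappa/4$. ∎

In particular, a design based only on the quasi-cone parameters can lose $\kappa\lambda/4$, whereas Theorem 10 reduces the loss to $\varepsilon\lambda$.

## 9. Conclusion

With Gaussian actuator noise, the globally optimal risk-aware cost of a quasi-cone-bounded system can be approached in polynomial time, for a fixed nonlinearity-to-noise ratio, dissipation margin, and accuracy. Three questions remain. The degree obtained in Theorem 10 is an iterated exponential in $\kappa$ and $1/\varepsilon$, and it may be far from the best possible. Proposition 15 excludes polynomial time when $\kappa$ grows faster than $\log m$, which leaves slower growth undecided. Finally, Theorem 14 does not cover multiplicative noise or $\Delta_t\ne0$.

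## Appendix

**Lemma 16.** *The following standard facts hold.*

*(a) If $z$ is a zero-mean Gaussian vector and $y$ is deterministic, then $(\mathbb E\|y+z\|^4)^{1/2}\le\|y\|^2+3\,\mathbb E\|z\|^2$.*

*(b) Consider a convex function on a Euclidean ball of radius $R$, with unbiased stochastic gradients of second moment at most $G^2$. Projected stochastic gradient descent from the center, with $k$ steps of size $R/(G\sqrt k)$, has an averaged iterate whose expected error is at most $RG/\sqrt k$ [21].*

*(c) For probability measures $\mu,\mu'$ and an event $\mathcal A$, we have $\mu(\mathcal A)\log(1/\mu'(\mathcal A))\le\mathrm{KL}(\mu\,\|\,\mu')+\log2$.*

*(d) For measurable $\phi\ge0$, we have $\int_0^\infty\big(b^{-1}\int_0^b\phi(s)\,ds\big)^2db\le4\int_0^\infty\phi(s)^2\,ds$ (Hardy's inequality [22]).*

Part (a) follows from $\mathbb E\|y+z\|^4=(\|y\|^2+\operatorname{tr}\Sigma)^2+4y^\top\Sigma y+2\operatorname{tr}\Sigma^2$, where $\Sigma=\operatorname{cov}(z)$. Part (c) follows from the data-processing inequality for the indicator of $\mathcal A$.

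## References

[1] K. Fujimoto, S. Ogawa, Y. Ota, and M. Nakayama. Optimal control of linear systems with stochastic parameters for variance suppression: The finite time horizon case. *IFAC Proceedings Volumes*, 44(1), 2011.

[2] M. P. Chapman and L. Lessard. Toward a scalable upper bound for a CVaR-LQ problem. *IEEE Control Systems Letters*, 6:920–925. arXiv:2103.02136, 2021.

[3] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74, 2011.

[4] C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. *Journal of Complexity*, 5(4), 1989.

[5] B. M. Scherzinger and R. H. Kwong. Estimation and control of discrete time stochastic systems having cone-bounded non-linearities. *International Journal of Control*, 36(1), 1982.

[6] D. Patel and M. P. Chapman. Risk-aware control of systems with quasi-cone-bounded nonlinearities. arXiv:2606.08208, 2026.

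[7] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 65(3), 1997.

[8] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

[9] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics and Optimization*, 2025.

[10] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.

[11] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

[12] H. J. Kappen. Linear theory for control of nonlinear stochastic systems. *Physical Review Letters*, 95, 2005.

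[13] E. Todorov. Efficient computation of optimal actions. *Proceedings of the National Academy of Sciences*, 106(28), 2009.

[14] P. G. Constantine, E. Dow, and Q. Wang. Active subspace methods in theory and practice: Applications to kriging surfaces. *SIAM Journal on Scientific Computing*, 36(4), 2014.

[15] A. De, E. Mossel, and J. Neeman. Robust testing of low dimensional functions. *ACM Symposium on Theory of Computing*, 2021.

[16] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *International Conference on Machine Learning*, 2002.

[17] X. Yan, P. Diaconis, P. Rusmevichientong, and B. Van Roy. Solitaire: Man versus machine. *Advances in Neural Information Processing Systems*, 2004.

[18] N. Kazamaki. *Continuous Exponential Martingales and BMO*. Springer, 1994.

[19] O. Hernández-Lerma and J. B. Lasserre. *Discrete-Time Markov Control Processes*. Springer, 1996.

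[20] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26(7), 2002.

[21] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

[22] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.
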